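\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Question}{Question}[section]

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Solvability of the Tensor Complementarity Problem for R-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Song and Qi proved that every R-tensor $\A$ is a Q-tensor: for each $\q\in\R^n$ there is a vector $\z$ with
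$$\z\geq\0,\qquad \q+\A\z^{m-1}\geq\0,\qquad \z^\top(\q+\A\z^{m-1})=0.$$
The known proofs rest on the existence theorem for variational inequalities or on topological degree. We give a proof that needs neither. The problem is expressed by $n+1$ residuals on a simplex, of which at least one vanishes at every point. It is therefore enough to make the residuals equal, and this happens at any fixed point of the map that passes each residual to the next coordinate. The appeal to Brouwer's theorem can in turn be replaced by one application of Stokes' formula, so that the whole theorem follows from calculus in less than a page.

\vspace{3mm}
\noindent{\bf Key words:} Q-tensor, R-tensor, tensor complementarity problem, fixed point, Stokes' formula.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 47H10.
\end{abstract}

\section{Introduction}

In what follows, vectors are printed in bold and tensors in calligraphic type, and all entries are real. The integers $m\geq2$ and $n\geq1$ are arbitrary, $I_n:=\{1,\dots,n\}$, and inequalities between vectors are read componentwise.

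An $n\times n$ matrix $A$ is called a {\bf Q-matrix} if the linear complementarity problem
$$\z\geq\0,\qquad \q+A\z\geq\0,\qquad \z^\top(\q+A\z)=0$$
can be solved for every $\q\in\R^n$. Karamardian \cite{K72} proved that regular matrices have this property, and in \cite{K76} he obtained an existence theorem for positively homogeneous maps. Murty \cite{M72} characterized the nonnegative Q-matrices by the positivity of the diagonal. Berman and Plemmons \cite{BP} derived the theorem on regular matrices from a variational inequality on a simplex.

Song and Qi \cite{SQ} carried these notions over to tensors. Their main result \cite[Corollary 3.2]{SQ} is that each R-tensor is a Q-tensor. They observed that it follows from \cite{K76}, and they also gave a proof modelled on \cite{BP}. The existence step of that proof is a quoted lemma \cite[Lemma 2.1]{SQ}, namely the Hartman--Stampacchia theorem \cite{HS} for a simplex together with its coordinate form. Gowda, Luo, Qi and Xiu \cite[Theorem 3.1 and Corollary 3.2]{GLQX} reproved the result by computing the local degree of $\min\{\x,\A\x^{m-1}\}$. Gowda \cite{G} applied the degree method to polynomial maps with lower order terms, for which an existence theorem was already available from Gowda and Pang \cite{GP}.

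Each of these proofs reduces the theorem to a general existence theory. Can a solution be read off from one elementary formula instead? Can the proof remain short if no existence theorem is quoted at all?

We answer both questions affirmatively. From \cite{BP,SQ} we keep the passage to a simplex with one additional coordinate. The simplification is in the existence step, where we use only the fact that, after the least of finitely many numbers is subtracted from all of them, one of them is zero.

In Section 2, we recall the definitions and state Brouwer's theorem and Stokes' formula. In Section 3, we prove that each R-tensor is a Q-tensor, first from Brouwer's theorem alone and then from Stokes' formula alone. We then compare the argument with earlier ones and recover the consequences for semi-positive and nonnegative tensors.

\section{Preliminaries}

Let $T_{m,n}$ be the space of arrays $\A=(a_{i_1\cdots i_m})$ with $i_1,\dots,i_m\in I_n$. No symmetry is assumed. For $\x\in\R^n$, the vector $\A\x^{m-1}$ has the components
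$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in I_n,$$
which are homogeneous polynomials of degree $m-1$. The terminology below is that of \cite{SQ}.

\begin{Definition}
A solution of the {\bf tensor complementarity problem} $(\q,\A)$ is a vector $\z\in\R^n$ with
$$\z\geq\0,\qquad \q+\A\z^{m-1}\geq\0,\qquad \z^\top(\q+\A\z^{m-1})=0.$$
If a solution exists for every $\q\in\R^n$, then $\A$ is a {\bf Q-tensor}.
\end{Definition}

\begin{Definition}
A tensor $\A\in T_{m,n}$ is an {\bf R-tensor} if no pair $(\x,t)$ satisfies
\begin{equation}\label{eq:R}
\begin{cases}
\x\geq\0,\quad \x\neq\0,\quad t\geq0,\\
(\A\x^{m-1})_i+t\geq0\ \mbox{ for all } i\in I_n,\mbox{ with equality if } x_i>0.
\end{cases}
\end{equation}
It is an {\bf R$_0$-tensor} if no pair $(\x,0)$ does.
\end{Definition}

\begin{Definition}
A tensor $\A\in T_{m,n}$ is
\begin{itemize}
\item[(i)] {\bf semi-positive} if every nonzero $\x\geq\0$ has a component $x_i>0$ with $(\A\x^{m-1})_i\geq0$;
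\item[(ii)] {\bf strictly semi-positive} if the same holds with $(\A\x^{m-1})_i>0$;
\item[(iii)] a {\bf P-tensor} if $\max_i x_i(\A\x^{m-1})_i>0$ for every $\x\neq\0$.
\end{itemize}
\end{Definition}

We write points of $\R^{n+1}$ as $\y=(x_0,\x)$ with $\x=(x_1,\dots,x_n)^\top$, and put
$$S=\{\y\in\R^{n+1}:\ \y\geq\0,\ x_0+x_1+\dots+x_n=1\}.$$
Either one of the following two textbook facts will suffice.

\begin{Lemma}[Brouwer \cite{B}]\label{le:B}
Every continuous map from $S$ to $S$ has a fixed point.
\end{Lemma}

\begin{Lemma}[Stokes' formula; see {\cite[Theorem 10.33]{Ru}}]\label{le:S}
Let $\omega$ be an $n$-form of class $C^1$ on a neighborhood of the prism $P=S\times[0,1]$. Then $\int_P d\omega=\sum_F\int_F\omega$, where $F$ runs over the facets of $P$ with their boundary orientations.
\end{Lemma}

\section{Tensor Complementarity Problem and R-Tensors}

We begin by moving the problem to $S$, essentially as in \cite{BP,SQ}. Fix $\A\in T_{m,n}$ and $\q\in\R^n$, and define the following functions of $\y=(x_0,\x)$:
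\begin{equation}\label{eq:w}
w_0=0,\qquad w_i=(\A\x^{m-1})_i+x_0q_i\quad(i\in I_n),\qquad t=-\min_{0\leq j\leq n}w_j .
\end{equation}
At every point, $t\geq0$, the numbers $w_0+t,\dots,w_n+t$ are nonnegative, and \emph{at least one of them is zero}. We look for a point of $S$ at which
\begin{equation}\label{eq:goal}
x_i=0\quad\mbox{or}\quad w_i+t=0\qquad\mbox{for each } i=0,1,\dots,n.
\end{equation}

\begin{Proposition}\label{pr}
Let $\A$ be an R-tensor and let $\y\in S$ satisfy \eqref{eq:goal}. Then $x_0>0$, and $\z=x_0^{-1/(m-1)}\x$ solves $(\q,\A)$.
\end{Proposition}

\begin{proof}
If $x_0=0$, then $(\x,t)$ satisfies \eqref{eq:R}, which is excluded. So $x_0>0$, and \eqref{eq:goal} with $i=0$ gives $t=0$. Hence, for $i\in I_n$, the number $(\q+\A\z^{m-1})_i=w_i/x_0$ is nonnegative, and it is zero when $z_i>0$.
\end{proof}

\begin{Theorem}[Song and Qi \cite{SQ}]\label{th}
Every R-tensor $\A\in T_{m,n}$ is a Q-tensor.
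\end{Theorem}

\begin{proof}
For $\y\in S$ and $i=0,\dots,n$, let $p_i=\min\{x_i,\,w_i+t\}$, and put
\begin{equation}\label{eq:T}
T(\y)=\y-(p_0,p_1,\dots,p_n)+(p_n,p_0,\dots,p_{n-1}).
\end{equation}
The map $T$ is continuous. It sends $S$ into $S$, because it preserves the sum of the coordinates and $0\leq p_i\leq x_i$. By Lemma \ref{le:B} it has a fixed point, and there $p_0=p_1=\dots=p_n$. One of the $p_i$ is zero, so all of them are. This is \eqref{eq:goal}, and Proposition \ref{pr} gives a solution of $(\q,\A)$.
\end{proof}

To leave no work inside the quotation of Lemma \ref{le:B}, we now do without it.

\begin{proof}[Proof of Theorem \ref{th} without a fixed point theorem]
Put
$$u_i=\sum_{j=0}^n\big(\max\{w_i-w_j,0\}\big)^3\quad(i=0,\dots,n),\qquad \sigma=\sum_{i=0}^n x_iu_i .$$
Each $u_i$ is nonnegative and of class $C^2$, and it vanishes exactly where $w_i+t=0$. Thus a zero of $\sigma$ in $S$ satisfies \eqref{eq:goal}, and by Proposition \ref{pr} it is enough to find one.

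Suppose that $\sigma>0$ on $S$. The functions
$$h_i(\y,\lambda)=(1-\lambda)x_i+\lambda\,\frac{x_iu_i}{\sigma},\qquad i=0,\dots,n,$$
are then of class $C^2$ near $P=S\times[0,1]$, and on $P$ they are nonnegative with sum $1$. Let $\omega=dh_1\wedge\dots\wedge dh_n$, so that $d\omega=0$.

Take a relative interior point of a facet $F\neq S\times\{0\}$ of $P$. Some $h_i$ is zero at this point: on a side facet some $x_i$ is zero, and on $S\times\{1\}$ some $u_i$ is zero. This value is a minimum of $h_i$ on $F$, so $dh_i=0$ on the tangent space of $F$ at the point. Since $dh_0=-(dh_1+\dots+dh_n)$, the forms $dh_1,\dots,dh_n$ are linearly dependent on that space, also when $i=0$. Hence $\int_F\omega=0$. On the remaining facet $S\times\{0\}$ we have $h_i=x_i$, and Lemma \ref{le:S} gives the contradiction
\[
0=\int_P d\omega=\pm\int_S dx_1\wedge\dots\wedge dx_n=\pm\frac1{n!}.\qedhere
\]
\end{proof}

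\begin{Remark}
The existence of a point satisfying \eqref{eq:goal} is a classical fact, and it is the step that \cite{SQ} quotes. The usual derivation (see \cite[Remark 4.1]{GLPT}) requires the metric projection onto $S$, its continuity and its variational characterization. One applies Brouwer's theorem to a projected map, obtains a variational inequality, and translates that inequality into coordinates. Nash's map \cite{N}, the closest precedent for \eqref{eq:T} known to us, avoids the projection, but needs a normalization and an averaging argument to identify its fixed points. For \eqref{eq:T}, the fixed point equation says directly that the residuals are equal.

The minimum residual is standard and is also used in \cite{GLQX,G}. The proof in \cite{GLQX} needs the construction of the degree, its homotopy invariance and its stability under perturbation. In return it shows that the degree is one, which Theorem \ref{th} does not assert.
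\end{Remark}

\begin{Remark}
The integral in the second proof is borrowed from the calculus proofs of the no-retraction theorem; see Kannai \cite{Ka} and the argument attributed to Lima in \cite[Section 1]{C}. The linear homotopy is the standard one for showing that a face-preserving self-map of a polytope is onto; for that fact see \cite[Lemma 6]{So}. To reach Theorem \ref{th} from Stokes' formula along the earlier route, one proves the smooth no-retraction theorem, builds a retraction from a map without fixed points, removes smoothness by approximation, and then goes through the variational inequality. Here the functions $x_iu_i/\sigma$ are explicit and already smooth enough, so only the integral remains.
\end{Remark}

For completeness we derive the two principal consequences drawn in \cite{SQ}. The deductions from Theorem \ref{th} are those of Song and Qi, and the second corollary extends Murty's result \cite{M72}.

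\begin{Corollary}\label{co1}
P-tensors, strictly semi-positive tensors and semi-positive R$_0$-tensors are R-tensors, and therefore Q-tensors.
\end{Corollary}

\begin{proof}
If $(\x,t)$ satisfies \eqref{eq:R}, then $(\A\x^{m-1})_i=-t\leq0$ whenever $x_i>0$. This cannot happen for a P-tensor or a strictly semi-positive tensor. For a semi-positive tensor it forces $t=0$, which the R$_0$ property excludes.
\end{proof}

\begin{Corollary}
For a tensor $\A\in T_{m,n}$ with nonnegative entries, each of these conditions implies the others:
\begin{itemize}
\item[(i)] $a_{i\cdots i}>0$ for all $i\in I_n$;
\item[(ii)] $\A$ is strictly semi-positive;
\item[(iii)] $\A$ is an R-tensor;
\item[(iv)] $\A$ is a Q-tensor.
\end{itemize}
\end{Corollary}

\begin{proof}
For $\x\geq\0$ we have $(\A\x^{m-1})_i\geq a_{i\cdots i}x_i^{m-1}$, so (i) implies (ii). Corollary \ref{co1} and Theorem \ref{th} give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Assume (iv), fix $k\in I_n$, and let $\z$ solve $(\q,\A)$ with $q_k=-1$ and $q_i=1$ for $i\neq k$. For $i\neq k$ we have $(\q+\A\z^{m-1})_i\geq1$, so $z_i=0$. The $k$th inequality then reads $a_{k\cdots k}z_k^{m-1}\geq1$, which gives (i).
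\end{proof}

\begin{Question}
Both proofs of Theorem \ref{th} use the coordinates of the nonnegative orthant. Is there a map as simple as \eqref{eq:T} for complementarity problems over the cone of positive semidefinite matrices?
\end{Question}

\end{document}
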